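# Score-Matching Representatives inside the Convex Hull of a Data Block: Two for Binary and (J − 1)p for Multinomial Logistic Regression in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Score-matching representative approaches replace each data block with a few weighted artificial points that have the same score at the current parameter value. Zheng, Li and Yang left open how to extend them to responses with $J\ge3$ categories. We settle this for representatives that have positive weights, lie in the convex hull of the block, and carry probability vectors as responses. For binary responses under five standard links, two representatives always match the score and the block size. For the multinomial logit model with $J\ge3$, $p\ge J+1$ predictors including the intercept, and slopes of full rank, the worst-case number is exactly $(J-1)p$. This is only one fewer than selecting actual records guarantees. Every smooth, nonsingular, non-affine link with $J\ge3$ and full-rank slopes needs at least $p$. Both lower bounds also hold when the log-likelihood is matched instead of the block size. If only the score must be matched, $3J-2$ explicit representatives suffice, with a log-likelihood error per record of the order of the block diameter. For the multinomial logit model with full-rank slopes, this order cannot be improved with fewer than $p$ representatives.

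**Keywords:** Carathéodory number; data localization; distributed data; multinomial logistic model; score matching

## 1. Introduction

When records cannot leave the place where they are stored, a model can still be fitted to artificial points that summarize them. The score-matching representative (SMR) approach of Li and Yang [1] builds such points for generalized linear models (GLMs). Zheng, Li and Yang [2] refined it into the response-aided score-matching representative (RASMR) approach, which first splits each block using the responses, and they applied it to model selection.

Two difficulties remain in [2]. First, a representative can fall outside its block. RASMR monitors this through a *delta ratio* and splits further when the ratio is large. Second, the construction is for scalar responses. The concluding section of [2] raises the problem of improving on mean representatives when the response has three or more categories.

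In this paper, we ask how many representatives are needed if they must stay inside the block. We require them to reproduce the score and one further total, either the block size or the log-likelihood. For models with a separate coefficient vector for each linear predictor and a slope matrix of full rank, we prove the following.

1. For each smooth nonsingular link, either $J$ representatives always suffice or some block needs $p$. The standard binary links are of the first kind for the block size. For $J\ge3$, only the affine link is of the first kind, and only for the block size (Theorem 1).
2. For the multinomial logit model, a sufficiently contracted block of at most $p$ records in general position can be represented only by itself (Theorem 2). For $p\ge J+1$, the worst-case number is exactly $(J-1)p$ (Theorem 3).
3. On such contracted blocks with a single response value, a smaller set cannot improve the order of the mean representative's score error without worsening the order of its log-likelihood error (Corollary 2).
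4. At that cost, $3J-2$ representatives per block match the score exactly. Under strong concavity and for small blocks, the resulting iteration converges linearly to the full data estimate (Theorem 5).

The closest general result is Carathéodory's theorem, which matches a gradient by reweighting actual records; see Cosentino, Oberhauser and Abate [3]. It gives $(J-1)p+1$ points here. Synthetic points that match gradients are central to dataset distillation [4,5], where soft responses are also used [6]. Izzo and Zou [7] showed that one synthetic point can reproduce a fitted GLM. Zhu and Chen [8] merge records exactly, also for multiclass logistic regression, when the data have a suitable equitable partition. To our knowledge, no earlier work determines the number of points inside the hull that are needed at a single parameter value.

Our lower bounds use a nonnegative function that vanishes only at the records. This device comes from the truncated moment problem [9]; see [10, Theorem 2.4]. The new step is to construct such a function from the rotation of the multinomial score. All proofs are in Appendix A.

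## 2. Score Matching inside a Data Block

### 2.1. Models for Categorical Responses

Let the categories be $0,\dots,q$, where $q=J-1\ge1$. For a covariate vector $x\in\mathbb R^{p-1}$, write $X=(1,x^T)^T$ and
$$\eta=\beta X=\alpha+Bx\in\mathbb R^q,\qquad P(Y=j\mid x)=\pi_j(\eta).$$
We call $\pi=(\pi_0,\dots,\pi_q)$ the link. We assume that it is positive and infinitely differentiable on an open convex set $\Omega\subset\mathbb R^q$, with Jacobian of rank $q$ everywhere. All linear predictors below lie in $\Omega$. In Sections 2 and 3, $\beta$ is fixed and **the slope matrix $B$ has rank $q$**.

This covers binary GLMs and the four families of multinomial logit models with non-proportional odds (see [11]). By the *multinomial logit model* we mean the baseline-category model with $J\ge 3$, in which $\pi_j\propto\exp(\eta^{(j)})$ and $\eta^{(0)}=0$.

Put $\psi_j=\nabla\log\pi_j$. Then
$$\sum_{j=0}^q\pi_j\psi_j=0. \tag{1}$$
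By the rank assumption on the link, this is the only linear relation among the $\psi_j$, up to scale. In particular, any $q$ of them are linearly independent.

We consider two costs: the *size cost* $c_j\equiv1$ and the *likelihood cost* $c_j=-\log\pi_j$. A block $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ has score and total cost
$$s=\sum_i\psi_{y_i}(\eta_i)X_i^T\in\mathbb R^{q\times p},\qquad C=\sum_i c_{y_i}(\eta_i).$$
Thus $C$ is the block size or the negative log-likelihood. Unless a cost is named, each statement holds for both.

### 2.2. Proper and Exact Representatives

A finite set $\{(\tilde n_k,\tilde x_k,\tilde y_k)\}$ is **proper** for $\mathcal D$ if $\tilde n_k>0$, $\tilde x_k\in\operatorname{conv}\{x_1,\dots,x_n\}$, and $\tilde y_k$ is a probability vector on the categories. Its score and cost are
$$\tilde s=\sum_{k,j}\tilde n_k\tilde y_{kj}\,\psi_j(\tilde\eta_k)\tilde X_k^T,\qquad \tilde C=\sum_{k,j}\tilde n_k\tilde y_{kj}\,c_j(\tilde\eta_k).$$
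Points with the same covariates can be combined into one without changing either sum.

A proper set is **exact** if $\tilde s=s$ and $\tilde C=C$. Let $m(\mathcal D)$ be the smallest number of points in an exact set. We call $\mathcal D$ **rigid** if, after combining points, its only exact set is $\mathcal D$ itself.

Mean representatives are proper, but in general they miss the score. RASMR matches the score and the block size, but its representatives need not be proper.

### 2.3. Links That Admit Few Representatives

We call a link **mergeable** for a given cost if, for every $j$, the direction $u_j=\psi_j/\|\psi_j\|$ is constant on $\Omega$ and the function $\phi_j=c_j/\|\psi_j\|$ is convex.

**Theorem 1.**

*(i) If the link is mergeable, then $m(\mathcal D)\le J$ for every block.*

*(ii) Otherwise, there are rigid blocks with $p$ distinct covariate vectors, so that $m(\mathcal D)=p$.*

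*(iii) For $J\ge3$, a link is mergeable if and only if $\pi$ is affine and the cost is the size cost.*

**Corollary 1.** *For binary responses with the logit, probit, cloglog, loglog or cauchit link and the size cost, $\max_{\mathcal D}m(\mathcal D)=2$. For the logit link, this also holds for the likelihood cost.*

**Remark 1.** For these binary links, group the records by response. Represent each group at the mean of its covariates weighted by $|\psi_{y_i}(\eta_i)|$, keep the group size as the weight, and solve one linear equation for $\tilde y$. The result is proper and exact. It needs neither the splitting points of [2], which produce up to six sub-blocks, nor a delta ratio split to keep representatives inside.

## 3. Lower Bounds for Multinomial Responses

### 3.1. Blocks That Cannot Be Compressed

Fix $x^\circ$ with $\eta^\circ=\alpha+Bx^\circ\in\Omega$. For each category $y$, relation (1) allows us to choose $v_y\in\mathbb R^q$ with
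$$\langle\psi_y(\eta^\circ),v_y\rangle=1,\qquad \langle\psi_j(\eta^\circ),v_y\rangle=-\frac{\pi_y(\eta^\circ)}{1-\pi_y(\eta^\circ)}\quad(j\ne y). \tag{2}$$
Near $\eta^\circ$, put $\theta_y=\psi_y/\langle\psi_y,v_y\rangle$, and let $M_y=D\theta_y(\eta^\circ)$ be its Jacobian.

The matrix $M_y$ measures how the direction of the score turns: $M_yh=0$ if and only if $D\psi_y(\eta^\circ)h$ is parallel to $\psi_y(\eta^\circ)$. For binary responses, $M_y=0$. For the multinomial logit model,
$$D\pi_j\,h=\pi_j\Big(h^{(j)}-\sum_l\pi_lh^{(l)}\Big),\qquad h^{(0)}=0,$$
and $\psi_y$ has entries $1_{\{j=y\}}-\pi_j$. Hence $M_yh=0$ exactly when $h^{(j)}$ is the same for all $j\ne y$, and $M_y$ has rank $J-2$.

**Theorem 2.** *Let $z_1,\dots,z_n\in\mathbb R^{p-1}$ be affinely independent, and let $y_1,\dots,y_n$ be any responses. Suppose that $M_yB(z_i-z_l)\ne0$ whenever $i\ne l$ and $y_i=y_l=y$. Then the block*
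$$\mathcal D_t=\{(x^\circ+tz_i,\,y_i)\}_{i=1}^n$$
*is rigid for all sufficiently small $t>0$.*

For the multinomial logit model, the hypotheses hold for almost every $(z_1,\dots,z_n)$ with $n\le p$. Sending an exact set for such a block means sending the raw records.

### 3.2. The Exact Number for the Multinomial Logit Model

**Theorem 3.** *For the multinomial logit model with $p\ge J+1$,*
$$\max_{\mathcal D}m(\mathcal D)=(J-1)p.$$
*For every $n\ge(J-1)p$, the maximum is attained by blocks with all responses equal to $0$ and covariates $(x_1,\dots,x_n)$ in a nonempty open set. This set can be taken with all $x_i$ in any given neighborhood of $x^\circ$.*

Neither splitting by the response nor reducing the block diameter lowers this worst-case number.

### 3.3. Approximate Matching and Information-Based Criteria

The obstruction persists when exactness is relaxed. Suppose that the $x_i$ are affinely independent. For any proper set, there are then unique $\xi_i\in\mathbb R^q$ with $\tilde s-s=\sum_i\xi_iX_i^T$. Define the score error and a $k$-means distortion by
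$$\mathcal E=\sum_i\|\xi_i\|,\qquad V_m=\min_{\zeta_1,\dots,\zeta_m\in\mathbb R^q}\ \sum_i\min_k\|M_{y_i}(\eta_i-\zeta_k)\|^2.$$

**Theorem 4.** *There are constants $\kappa_1,K_1,\Delta_0>0$, depending only on the link, the cost and $\eta^\circ$, with the following property. If the $x_i$ are affinely independent and $\|\eta_i-\eta^\circ\|\le\Delta$ for all $i$, where $0<\Delta\le\Delta_0$, then every proper set of $m$ points satisfies*
$$\tilde C-C\ \ge\ \kappa_1\frac{V_m}{\Delta}-K_1\mathcal E-K_1n\Delta^2.$$

**Corollary 2.** *Let $\mathcal D_t$ be as in Theorem 2, with $n\ge2$ and all responses equal. There are $\kappa_2,K_2,\delta>0$ such that, for all small $t$, every proper set of fewer than $n$ points satisfies*
$$\tilde C-C\ \ge\ \kappa_2t-K_2\frac{\|\tilde s-s\|}{t}. \tag{3}$$
*If $n=p$, then (3) remains true when each $\tilde X_k\in\mathbb R^p$ is only required to lie within distance $\delta t$ of $\operatorname{conv}\{X_i\}$. Its intercept coordinate may then differ from one.*

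**Remark 2.** By Taylor's formula, the mean representative of this block has errors $O(t^2)$ in both the score and the log-likelihood. By (3), a proper set of fewer than $n$ points with score error $o(t^2)$ underestimates the log-likelihood by at least a constant times $t$, whatever its weights are. The error has a fixed sign. Hence the errors of such blocks add up in an AIC or BIC computed from the representatives, as proposed in [2].

## 4. A Score-Matching Approach with 3J − 2 Representatives

We now attain the order $t$ in (3), for every link of Section 2.1. The rank condition on $B$ is not needed here.

> **Algorithm 1: Proper score-matching representatives.**
>
> **Data:** A block $\mathcal D$ and the current parameter $\beta$.
>
> **Result:** At most $J+2(J-1)$ representatives.
>
> 1. For each category $j$ present in $\mathcal D$, output the number of its records, their covariate mean $\bar x_j$, and the response $j$. Let $\bar\eta_j=\alpha+B\bar x_j$.
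> 2. Compute $\gamma_i=\psi_{y_i}(\eta_i)-\psi_{y_i}(\bar\eta_{y_i})$ for each record.
> 3. For $l=1,\dots,q$ and $\sigma=\pm1$, put $r_i=\max(\sigma\gamma_i^{(l)},0)$ and $R=\sum_ir_i$. If $R>0$:
>    - Put $\check x=R^{-1}\sum_ir_ix_i$ and $\check\eta=\alpha+B\check x$.
>    - Solve $\sum_j\tau_j\psi_j(\check\eta)=\sigma R\,\mathbf e_l$ with $\tau_0=0$, where $\mathbf e_l$ is the $l$th coordinate vector.
>    - Add to $\tau$ the smallest nonnegative multiple of $\pi(\check\eta)$ that makes all its entries nonnegative.
>    - Output the weight $\sum_j\tau_j$, the covariates $\check x$, and the response $\tau/\sum_j\tau_j$.

**Theorem 5.** *Algorithm 1 returns a proper set with $\tilde s=s$.*

*Suppose further that $N$ records are divided into blocks of covariate diameter at most $\Delta$, all inside a compact convex set $\mathcal X$. Let $\mathcal B$ be a closed Frobenius ball of parameters with $bX\in\Omega$ for all $b\in\mathcal B$ and $x\in\mathcal X$. Let $\ell$ be the full log-likelihood, and let $\tilde\ell$ be that of the representatives built at $\beta\in\mathcal B$. There is a constant $K$, depending only on the link, $\mathcal X$ and $\mathcal B$, such that:*

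*(i) The total weight lies in $[N,N+KN\Delta]$, and $|\tilde\ell-\ell|\le KN\Delta$ on $\mathcal B$.*

*(ii) If $\hat\beta\in\mathcal B$ solves $\nabla\ell=0$, if $-\nabla^2\ell\succeq\mu NI$ on $\mathcal B$ with $\mu>0$, and if $K\Delta\le\mu/4$, then the maximizer $\beta^+$ of $\tilde\ell$ on $\mathcal B$ satisfies*
$$\|\beta^+-\hat\beta\|\le\frac{2K\Delta}{\mu}\,\|\beta-\hat\beta\|.$$

Part (ii) uses the usual argument for surrogate likelihoods with a matched gradient [12,13]. Corollary 2 with $n=p$ shows that, for the multinomial logit model with full-rank slopes, both orders in part (i) are optimal among proper score-matching sets of fewer than $p$ points per block.

## 5. Conclusions

Inside the convex hull of a block, the step from two to three categories changes the worst-case number of exact representatives in logistic regression from $2$ to $2p$ (for $p\ge4$). In general, artificial points save only one point over Carathéodory's bound for actual records. The mean representative can still be improved for estimation, through Algorithm 1, but the first-order cost in the representative log-likelihood is unavoidable in the worst case.

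The lower bounds concern representatives in the hull, or within the margin allowed by Corollary 2. They do not cover the whole Euclidean ball permitted by a delta ratio of one. They also do not say that typical blocks with $n\gg p$ are hard. Proportional-odds models, whose slope matrix has rank one, and the best dependence on $m$ in Theorem 4 remain open.

## Appendix A. Proofs

### A.1. Certificates of Rigidity

For $A\in\mathbb R^{q\times p}$, define
$$\Gamma_j(X)=c_j(\beta X)-\langle\psi_j(\beta X),AX\rangle.$$
With the Frobenius inner product, every weighted set satisfies
$$\tilde C-\langle\tilde s,A\rangle=\sum_{k,j}\tilde n_k\tilde y_{kj}\,\Gamma_j(\tilde X_k). \tag{A1}$$
We call $A$ a *certificate* for $\mathcal D$ if every $\Gamma_j$ is nonnegative on the hull, and $\Gamma_j(X)=0$ there exactly when $(x,j)$ is a record.

**Lemma A1.** *If $\mathcal D$ has a certificate and the matrices $\psi_{y_i}(\eta_i)X_i^T$ of its distinct records are linearly independent, then $\mathcal D$ is rigid.*

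*Proof.* Applying (A1) to $\mathcal D$ gives $C=\langle s,A\rangle$. For an exact set, the left side of (A1) therefore vanishes. So $(\tilde x_k,j)$ is a record whenever $\tilde y_{kj}>0$. The equation $\tilde s=s$ and linear independence then determine the weight of each record. ∎

Let $U=\{\eta:\|\eta-\eta^\circ\|\le\Delta\}$. With $L=\varepsilon/\Delta$, where $\varepsilon\in(0,1]$ is fixed below, define
$$\nu_y(\eta)=\frac{c_y(\eta)}{\langle\psi_y(\eta),v_y\rangle}-L\,\langle\theta_y(\eta),M_y(\eta-\eta^\circ)\rangle,$$
$$\Lambda_y(\eta)=\nu_y(\eta)v_y+LM_y(\eta-\eta^\circ).$$
Substitution gives
$$\langle\psi_y(\eta),\Lambda_y(\eta)\rangle=c_y(\eta). \tag{A2}$$

**Lemma A2.** *There are $\varepsilon,\kappa,K,\Delta_0>0$, depending only on the link, the cost and $\eta^\circ$, such that the following holds for $0<\Delta\le\Delta_0$. Put*
$$Q_y(h)=\kappa\Delta^{-1}\|M_yh\|^2-K\|h\|^2.$$
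*Then $\|\Lambda_y\|\le K$ on $U$, and $|Q_y(h)|\le\kappa/4$ for $\|h\|\le2\Delta$. Moreover, there are maps $g_j:U\to\mathbb R^q$ such that, whenever $\eta,\eta+h\in U$,*
$$c_j(\eta)-\langle\psi_j(\eta),\Lambda_y(\eta+h)\rangle\ \ge\ \langle g_j(\eta),h\rangle+\begin{cases}Q_y(h),&j=y,\\ \kappa,&j\ne y.\end{cases} \tag{A3}$$

*Proof.* The implied constants in this proof are uniform in $\varepsilon\le1$ and in small $\Delta$. On $U$ we have $\frac12\le\langle\psi_y,v_y\rangle\le2$ and
$$\Lambda_y=c_y(\eta^\circ)v_y+O(\varepsilon+\Delta).$$
Set $g_j=-(D\Lambda_j)^T\psi_j$. Differentiating (A2) gives $g_j=(D\psi_j)^T\Lambda_j-\nabla c_j$. Hence $g_j=O(1)$, although $L$ is large.

Let $j=y$. By (A2) and Taylor's formula, the left side of (A3) equals
$$\langle g_y(\eta),h\rangle-\langle\psi_y(\eta),v_y\rangle\int_0^1(1-\tau)\,D^2\nu_y(\eta+\tau h)[h,h]\,d\tau.$$
On $U$ we have $D\theta_y=M_y+O(\Delta)$, and $L\Delta\le1$. Therefore,
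$$D^2\nu_y[h,h]=-2L\|M_yh\|^2+O(\|h\|^2).$$
This proves (A3) for any $\kappa\le\varepsilon/2$ and large enough $K$.

Let $j\ne y$. By (2), the left side of (A3) is at least $c_j(\eta^\circ)-O(\varepsilon+\Delta)$. Also, $\langle g_j,h\rangle=O(\Delta)$. For small $\varepsilon$ and $\Delta_0$, (A3) thus holds with any $\kappa\le\frac12\min_jc_j(\eta^\circ)$.

Finally, $Q_y(h)=O(\Delta)$ for $\|h\|\le2\Delta$. Decreasing $\Delta_0$ gives $|Q_y(h)|\le\kappa/4$. ∎

**Lemma A3.** *Suppose that all $\eta_i\in U$ and that $AX_i=\Lambda_{y_i}(\eta_i)$ for all $i$. For every convex combination $X=\sum_ia_iX_i$, with $\eta=\beta X$,*
$$\Gamma_j(X)\ \ge\sum_{i:\,y_i=j}a_iQ_j(\eta_i-\eta)+\kappa\sum_{i:\,y_i\ne j}a_i\ \ge\ \sum_ia_iQ_{y_i}(\eta_i-\eta). \tag{A4}$$
*Furthermore, $A$ is a certificate if*
$$Q_y(\eta_i-\eta_l)>0\quad\text{whenever } i\ne l\text{ and }y_i=y_l=y. \tag{A5}$$

*Proof.* Average (A3), with $h=\eta_i-\eta$ and $y=y_i$, using the weights $a_i$. The linear terms cancel, because $g_j(\eta)$ does not depend on $i$. This gives the first inequality in (A4). The second follows from $|Q_y|\le\kappa/4$.

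The same bound shows that the middle expression in (A4) is at least
$$\sum_ia_i\big[Q_j(\eta_i-\eta)+\tfrac\kappa2 1_{\{y_i\ne j\}}\big].$$
Since $Q_j$ is a quadratic form and $\eta=\sum_ia_i\eta_i$, this equals
$$\frac12\sum_{i,l}a_ia_l\Big[Q_j(\eta_i-\eta_l)+\frac\kappa2\big(1_{\{y_i\ne j\}}+1_{\{y_l\ne j\}}\big)\Big].$$
Under (A5), each bracket is positive unless $i=l$ and $y_i=j$, in which case it is zero. So $\Gamma_j(X)\ge0$, and equality forces $(x,j)$ to be a record. Conversely, (A2) gives equality at each record. ∎

### A.2. Proofs of Theorem 2, Theorem 1 and Corollary 1

**Proof of Theorem 2.** Take $\Delta=t(1+\max_i\|Bz_i\|)$. For $i\ne l$ with $y_i=y_l=y$, the positive term of $Q_y(\eta_i-\eta_l)$ is of order $t$, and the negative term is $O(t^2)$. Hence (A5) holds for small $t$.

The $X_i$ are linearly independent, so there is an $A$ with $AX_i=\Lambda_{y_i}(\eta_i)$. Since $\psi_j\ne0$, the matrices $\psi_{y_i}(\eta_i)X_i^T$ are also linearly independent. Lemmas A3 and A1 apply. ∎

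**Proof of Theorem 1.** (i) Consider the records with response $j$. Put $r_i=\|\psi_j(\eta_i)\|$, $R=\sum r_i$ and $\tilde x=R^{-1}\sum r_ix_i$. Their total score is $Ru_j\tilde X^T$.

A point at $\tilde x$ with response $j$ and weight $R/\|\psi_j(\tilde\eta)\|$ has this score. By Jensen's inequality, its cost is
$$R\,\phi_j(\tilde\eta)\le\sum r_i\phi_j(\eta_i)=\sum c_j(\eta_i).$$
By (1), a point at $\tilde x$ with response $\pi(\tilde\eta)$ has zero score, and it has positive cost. Add such a point with the weight needed to make up the difference, and combine the two. This uses one point per category.

(ii) Suppose first that the direction of some $\psi_y$ is not constant. Then $M_y\ne0$ at some $\eta^\circ$. Since $B$ is onto, this $\eta^\circ$ is attained at some $x^\circ$, and $M_yB\ne0$. Choose affinely independent $z_1,\dots,z_p$ with distinct images under $M_yB$. Apply Theorem 2 with all responses equal to $y$.

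Suppose now that all directions are constant, but some $\phi_y$ is not convex. As $\Omega$ is convex, $\pi_y$ depends only on $\tau=\langle u_y,\eta\rangle$. Hence $\phi_y=f(\tau)$, where $f>0$ and $f''<0$ on some interval.

Choose $p$ affinely independent covariate vectors whose values $\tau_i$ are distinct and lie in this interval. Give them all the response $y$. By (1), there is a $v$ with $\langle u_y,v\rangle=1$ and $\langle u_j,v\rangle<0$ for $j\ne y$. Define $A$ by $AX_i=f(\tau_i)v$.

On the hull, $\Gamma_j>0$ for $j\ne y$. Also,
$$\Gamma_y\Big(\sum a_iX_i\Big)=\|\psi_y\|\Big[f\Big(\sum a_i\tau_i\Big)-\sum a_if(\tau_i)\Big].$$
By strict concavity, this is positive except at the records, where it vanishes. Lemma A1 applies.

(iii) Suppose that the directions are constant, and write $\nabla\pi_j=w_j(\eta)u_j$ with $w_j>0$. We have $\sum_jw_ju_j=0$, and this relation is unique up to scale. So each $w_j$ is a constant multiple of $w_0$.

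The Hessian of $\pi_j$ is symmetric, so $\nabla w_0$ is parallel to $u_j$ for every $j$. When $q\ge2$, the vectors $u_0$ and $u_1$ are independent. Hence $\nabla w_0=0$, and $\pi$ is affine.

Conversely, an affine link has constant directions. Its $\phi_j$ is a positive multiple of $\pi_j$ for the size cost, and of $-\pi_j\log\pi_j$ for the likelihood cost. The first is convex and the second is not. ∎

**Proof of Corollary 1.** For $J=2$, the directions are constant. With $G=\pi_1$ and the size cost, $\phi_1=G/G'$ and $\phi_0=(1-G)/G'$. Table A1 lists these functions.

**Table A1.** The functions $\phi_j$ for binary links, with $\vartheta=\operatorname{arccot}(-\eta)>0$.

| Link | $\phi_1(\eta)$ | $\phi_0(\eta)$ |
|---|---|---|
| logit | $1+e^{\eta}$ | $\phi_1(-\eta)$ |
| probit | $\int_0^\infty e^{\eta u-u^2/2}\,du$ | $\phi_1(-\eta)$ |
| cloglog | $\sum_{k\ge0}e^{k\eta}/(k+1)!$ | $e^{-\eta}$ |
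| loglog | $e^{\eta}$ | $\sum_{k\ge0}e^{-k\eta}/(k+1)!$ |
| cauchit | $(1+\eta^2)\vartheta$ | $\phi_1(-\eta)$ |

The first four rows are positive mixtures of exponentials, hence convex. In the last row, $\phi_1''=2\vartheta-\sin2\vartheta>0$.

For the logit link with the likelihood cost, $\phi_1=(1+e^\eta)\log(1+e^{-\eta})$ and $\phi_0(\eta)=\phi_1(-\eta)$. The derivative of $\phi_1$ is $u^{-1}\log(1+u)-1$ at $u=e^{-\eta}$, which increases in $\eta$. Theorem 1(i) now gives the upper bound.

Two records with different covariates and different responses have score $\pm(r_1X_1-r_2X_2)^T$ with $r_1,r_2>0$. This is not a multiple of a convex combination of $X_1^T$ and $X_2^T$. So one point does not suffice. ∎

### A.3. Proof of Theorem 3

*Upper bound.* Let $S\subset\mathbb R^{q\times p}$ be the set of all matrices
$$\frac{\sum_j\tilde y_j\psi_j(\beta X)X^T}{\sum_j\tilde y_jc_j(\beta X)},$$
with $x$ in the hull and $\tilde y$ a probability vector. The set $S$ is connected, and $s/C\in\operatorname{conv}S$.

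The Fenchel–Bunt theorem states that each point in the convex hull of a connected subset of $\mathbb R^r$ is a convex combination of at most $r$ points of that subset [14, Theorem A.1.3.7]. Apply it with $r=qp$. Multiply each coefficient by $C$, and divide it by the cost of its point. The resulting weights give an exact set.

*Lower bound.* Since $p-1>q$, there is a unit vector $\mathbf e\in\ker B$. Write
$$x=x^\circ+w+\zeta\mathbf e,\qquad w\in\mathbf e^\perp,\ \zeta\in\mathbb R,$$
so that $\eta=\eta^\circ+Bw$. Put $E_j=\exp(\eta^{(j)})$, $W=\sum_{j=1}^qE_j$ and $Z=1+W$, regarded as functions of $w$.

Let $\rho=1-\pi_0(\eta^\circ)$. Then $\psi_0=-(E_1,\dots,E_q)^T/Z$ and $v_0=-(1,\dots,1)^T/\rho$. Hence
$$\nu(w):=\nu_0(\eta^\circ+Bw)=\frac{\rho}{W}\Big(c_0Z+L\sum_{j=1}^q(M_0Bw)^{(j)}E_j\Big). \tag{A6}$$
Here $c_0=1$ or $c_0=\log Z$. In both cases, (A6) is real analytic on all of $\mathbf e^\perp$.

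We will use $qp$ records with response $0$ and covariates
$$x_i=x^\circ+w_i+\sigma\nu(w_i)\mathbf e,$$
where $\sigma>0$ is small. Define $A$ by $AX=\sigma^{-1}\zeta v_0+LM_0Bw$. Then $AX_i=\Lambda_0(\eta_i)$ for any choice of the $w_i$.

Choose $w^*\in\mathbf e^\perp$ with $M_0Bw^*\ne0$, and fix $\Delta\le\Delta_0$ so small that $Q_0(Bw^*)>0$. If the $w_i$ are distinct small multiples of $w^*$, then (A5) holds and $\|Bw_i\|<\Delta$. These strict inequalities persist on an open set of tuples $(w_1,\dots,w_{qp})$. By Lemma A3, $A$ is a certificate throughout this set.

It remains to make the matrices $\psi_0(\eta_i)X_i^T$ linearly independent. Up to nonzero factors and an invertible change of predictor coordinates, their entries are the values at $w_i$ of the $qp$ functions
$$E_j,\qquad w^{(1)}E_j,\ \dots,\ w^{(p-2)}E_j,\qquad \nu E_j\qquad(j=1,\dots,q). \tag{A7}$$
We show that these functions are linearly independent. We use the standard fact that exponentials with distinct frequency vectors are linearly independent over the polynomials. The frequency of $E_j$ is the row $b_j$ of $B$, and these rows are linearly independent vectors in $\mathbf e^\perp$.

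A linear relation among (A7) has the form $F_0+\nu F_1=0$. Here $F_0$ is a combination of the $E_j$ with affine coefficients, and $F_1$ is one with constant coefficients. Multiplying by $W/\rho$ and using (A6) gives
$$c_0ZF_1=\sum_{j,l=1}^qf_{jl}(w)E_jE_l,\qquad f_{jl}\text{ affine}. \tag{A8}$$

If $c_0=1$, then $ZF_1=F_1+WF_1$, so $F_1$ itself has the form of the right side of (A8). No $b_k$ equals a sum $b_j+b_l$. Hence $F_1=0$.

If $c_0=\log Z$, suppose that $F_1(w')\ne0$ for some $w'$, and restrict (A8) to the line $w'+\tau b_1$. For real $\tau$, $\log Z$ then agrees with a function $H$ that is meromorphic on $\mathbb C$. Therefore, $H'=Z'/Z$ on $\mathbb C$.

On this line, $Z$ is an exponential sum with positive coefficients and at least two distinct frequencies. By Hadamard's factorization theorem, a zero-free entire function of exponential type is a single exponential. So $Z$ has a complex zero, and $Z'/Z$ has a nonzero residue there. The derivative of a meromorphic function has no nonzero residues, which is a contradiction. Hence $F_1=0$ in this case too.

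It follows that $F_0=0$, and all coefficients of the relation vanish.

The determinant of the functions (A7) evaluated at $w_1,\dots,w_{qp}$ is therefore a nonzero real analytic function of the tuple. It cannot vanish throughout our open set. Lemma A1 now gives a rigid block with $qp$ distinct covariate vectors. Taking the $w_i$ and $\sigma$ small places it in any given neighborhood of $x^\circ$.

*Openness.* By Lemma A1, the block stays rigid if records are repeated to reach any size $n\ge qp$. Suppose that blocks with $m(\mathcal D)<qp$ converged to it. The weights in their exact sets would be bounded, because the costs are bounded away from zero near $x^\circ$. A subsequence would then converge to an exact set of fewer than $qp$ points, contradicting rigidity. ∎

### A.4. Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Choose $A$ with $AX_i=\Lambda_{y_i}(\eta_i)$, and write $\tilde X_k=\sum_ia_{ki}X_i$. Put
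$$\omega_i=\sum_k\tilde n_ka_{ki},\qquad r_i=\min_k\|M_{y_i}(\eta_i-\tilde\eta_k)\|.$$
By (A1) and (A4),
$$\tilde C-\langle\tilde s,A\rangle\ \ge\ \frac\kappa\Delta\sum_i\omega_ir_i^2-4K\Delta^2\sum_k\tilde n_k. \tag{A9}$$
By (A2), $\langle s,A\rangle=C$. Hence
$$\langle\tilde s,A\rangle=C+\sum_i\langle\xi_i,AX_i\rangle\ge C-K\mathcal E.$$

Comparing the coefficients of $X_i^T$ in $\tilde s$ gives
$$\sum_{k,j}\tilde n_ka_{ki}\tilde y_{kj}\psi_j(\tilde\eta_k)=\psi_{y_i}(\eta_i)+\xi_i.$$
On $U$, we have $\kappa_0\le\|\psi_j\|\le K_0$ for fixed positive constants. So $\omega_i\ge(\kappa_0-\|\xi_i\|)/K_0$.

Also, $\sum_ir_i^2\ge V_m$, $r_i=O(\Delta)$ and $\sum_k\tilde n_k=O(\tilde C)$. Substituting these bounds in (A9) gives
$$\tilde C-C\ \ge\ \kappa'\frac{V_m}{\Delta}-K'\mathcal E-K'\Delta^2\tilde C. \tag{A10}$$
Write $\tilde C=(\tilde C-C)+C$ in the last term, where $C=O(n)$. Rearranging and dividing by $1+K'\Delta^2$ proves the theorem. ∎

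**Proof of Corollary 2.** Constants may now depend on $\beta$, $x^\circ$ and the $z_i$. Take $\Delta=t(1+\max_i\|Bz_i\|)$, and let $y$ be the common response. With fewer than $n$ centers, two records share a nearest center. Hence
$$V_m\ge\tfrac12t^2\min_{i\ne l}\|M_yB(z_i-z_l)\|^2.$$
We have $X_i=T(1,z_i^T)^T$ for an invertible matrix $T$ with $\|T^{-1}\|=O(1/t)$, and the vectors $(1,z_i^T)^T$ are linearly independent. Thus $\mathcal E=O(\|\tilde s-s\|/t)$. Theorem 4 gives (3).

For the last assertion, let $n=p$, so that $\|A\|=O(1/t)$. Let $X_k'=\sum_ia_{ki}X_i$ be the point of the hull nearest to $\tilde X_k$. Define $\omega_i$ and $r_i$ using these points.

Within distance $t$ of the hull, $AX=O(1)$ and $\nabla\Gamma_j=O(1/t)$. For $j\ne y$, (A4) gives $\Gamma_j(X'_k)\ge\kappa$. So $\Gamma_j(\tilde X_k)\ge\kappa/2$ when $\delta$ is small.

For $j=y$, the gradient is in fact $O(1)$. The only term that could be larger is $A^T\psi_y(\beta X)$. By (A2), its inner product with each $X_i$ is $c_y(\eta^\circ)+O(t)$. It therefore differs from $c_y(\eta^\circ)(1,0,\dots,0)^T$ by $O(1)$. Consequently, for all $j$,
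$$\Gamma_j(\tilde X_k)\ge\sum_ia_{ki}Q_y(\eta_i-\beta X_k')-O(\delta t).$$

Moving each $\tilde X_k$ to $X_k'$ changes the score by $O(\delta t)\sum_k\tilde n_k$. The lower bound on $\omega_i$ thus loses $O(\delta)\sum_k\tilde n_k$. In (A9), this loss is multiplied by $r_i^2/\Delta=O(t)$.

Hence (A10) holds with one additional term, $-O(\delta t)\tilde C$. The same rearrangement gives (3) once $\delta$ is small enough. ∎

### A.5. Proof of Theorem 5

The equation for $\tau$ is solvable because $\psi_1,\dots,\psi_q$ form a basis. By (1), adding a multiple of $\pi(\check\eta)$ preserves it. The resulting $\tau$ is nonnegative and nonzero, so all points are proper.

The points from step 1 have total score $\sum_i\psi_{y_i}(\bar\eta_{y_i})X_i^T$. The points from step 3 have total score
$$\sum_{l,\sigma}\sigma\,\mathbf e_l\sum_i\max(\sigma\gamma_i^{(l)},0)\,X_i^T=\sum_i\gamma_iX_i^T.$$
The two add up to $s$.

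By compactness, $\gamma_i=O(\Delta)$ and $\sum_j\tau_j=O(R)$. Over all blocks, the points from step 1 therefore have total weight $N$, and those from step 3 have total weight $O(N\Delta)$.

The function $\log\pi_j(bX)$ and its Hessian in $b$ are bounded and Lipschitz in $x$, uniformly on $\mathcal B\times\mathcal X$. Step 1 moves each record by at most $\Delta$. For a suitable $K$, this proves (i), and it also gives
$$\|\nabla^2\tilde\ell-\nabla^2\ell\|\le KN\Delta\quad\text{on }\mathcal B.$$

For (ii), the gradient of $\tilde\ell-\ell$ vanishes at $\beta$. Hence
$$\|\nabla\tilde\ell(\hat\beta)\|\le KN\Delta\,\|\beta-\hat\beta\|.$$
Also, $-\nabla^2\tilde\ell\succeq(\mu N/2)I$ on $\mathcal B$. Since $\beta^+$ maximizes $\tilde\ell$ on this convex set,
$$\frac{\mu N}{2}\|\beta^+-\hat\beta\|^2\le\langle\nabla\tilde\ell(\hat\beta)-\nabla\tilde\ell(\beta^+),\beta^+-\hat\beta\rangle\le\|\nabla\tilde\ell(\hat\beta)\|\,\|\beta^+-\hat\beta\|.$$
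Combining the last two displays proves (ii). ∎

## References

1. Li, K.; Yang, J. Score-matching representative approach for big data analysis with generalized linear models. *Electron. J. Stat.* **2022**, *16*, 592–635.
2. Zheng, D.; Li, K.; Yang, J. Response-aided score-matching representative approaches for big data analysis and model selection under generalized linear models. *Algorithms* **2024**, *17*, 456.
3. Cosentino, F.; Oberhauser, H.; Abate, A. Carathéodory sampling for stochastic gradient descent. *arXiv* **2020**, arXiv:2006.01819.
4. Wang, T.; Zhu, J.-Y.; Torralba, A.; Efros, A.A. Dataset distillation. *arXiv* **2018**, arXiv:1811.10959.
5. Zhao, B.; Mopuri, K.R.; Bilen, H. Dataset condensation with gradient matching. In *International Conference on Learning Representations*, 2021.
6. Sucholutsky, I.; Schonlau, M. Soft-label dataset distillation and text dataset distillation. In *International Joint Conference on Neural Networks*, 2021.
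7. Izzo, Z.; Zou, J. A theoretical study of dataset distillation. In *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.
8. Zhu, B.; Chen, Z. Exact instance compression for convex empirical risk minimization via color refinement. *arXiv* **2026**, arXiv:2602.00437.
9. di Dio, P.J.; Schmüdgen, K. The multidimensional truncated moment problem: Carathéodory numbers. *J. Math. Anal. Appl.* **2018**, *461*, 1606–1638.
10. di Dio, P.J.; Kummer, M. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *arXiv* **2019**, arXiv:1903.00598.
11. Bu, X.; Majumdar, D.; Yang, J. D-optimal designs for multinomial logistic models. *Ann. Stat.* **2020**, *48*, 983–1000.
12. Shamir, O.; Srebro, N.; Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. In *International Conference on Machine Learning*, 2014.
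13. Jordan, M.I.; Lee, J.D.; Yang, Y. Communication-efficient distributed statistical inference. *J. Am. Stat. Assoc.* **2019**, *114*, 668–681.
14. Hiriart-Urruty, J.-B.; Lemaréchal, C. *Fundamentals of Convex Analysis*; Springer: Berlin/Heidelberg, Germany, 2001.
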